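# Local asymptotic normality for drift and diffusion parameters on arbitrary domains under high-frequency sampling and a sharp integrability condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove local asymptotic normality (LAN), jointly in the drift and diffusion parameters, for an ergodic diffusion on an arbitrary domain of $\mathbb R^d$, with no relation between the sampling mesh and the horizon. The diffusion matrix need only be continuous and positive definite, and the drift only measurable and locally bounded. Both may degenerate or blow up at the boundary. Global ellipticity, growth and moment hypotheses are replaced by square integrability of one function under the invariant law. The theorem covers the Cox–Ingersoll–Ross (CIR), CKLS, Wright–Fisher and Wishart models with all parameters unknown, and the resulting efficiency bound is attained. An example shows that the exponent two cannot be lowered and that finite Fisher information alone does not imply LAN. The path laws are mutually singular, so the proof compares the sample with an adaptively refined sample instead of the continuous path.

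*Keywords:* local asymptotic normality, high-frequency observations, diffusion coefficient, Hellinger distance, degenerate boundary, efficient estimation

*2020 MSC:* Primary 62M05; Secondary 62F12, 60J60.

## 1. Experiment and main statements

Let $D\subset\mathbb R^d$ be open and connected. Call $(c,\mu)$ *admissible* if $c$ is a continuous map from $D$ to the positive definite matrices and $\mu:D\to\mathbb R^d$ is Borel and locally bounded. The martingale problem for $\frac12\operatorname{tr}(c\nabla^2)+\mu\cdot\nabla$ then has a unique, strong Markov solution up to the time $\zeta$ at which it has left every compact subset of $D$ (Stroock and Varadhan, 1979, Chapters 7 and 10; Pinsky, 1995, Chapter 1). From time $\zeta$ on, the process stays in a cemetery state $\partial$.

For $\theta=(\alpha,\beta)$ in an open set $\Theta\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$, let $(c_\beta,\mu_\theta)$ be admissible, and consider

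$$dX_t=\mu_\theta(X_t)dt+c_\beta(X_t)^{1/2}dW_t,\qquad X_0=x_0\in D. \tag{1.1}$$

Let $Q_{\theta,n}$ be the law of $(X_{t_k})_{k=0}^n$, where $t_k=k\Delta_n$ and

$$\Delta_n\to0,\qquad T_n=n\Delta_n\to\infty. \tag{1.2}$$

Fix $\theta_0$. Write $\mathbb P_0$, $c$, $\mu$ for the corresponding law and coefficients, and put $\sigma=c^{1/2}$. Vectors and symmetric matrices are measured in the local units

$$|v|_x=|\sigma(x)^{-1}v|,\qquad \|M\|_x=\|\sigma(x)^{-1}M\sigma(x)^{-1}\|,\qquad \mathcal E(x,r)=\{y:|y-x|_x<r\}.$$

Let $\delta=\delta(d)\in(0,1/100]$ be the constant fixed in Section 2. The *regularity radius* $\rho(x)$ is the largest $r\le1$ such that $\mathcal E(x,r)\subset D$ and

$$c(y)\le(1+\delta)c(y'),\qquad r|\mu(y)|_y\le\delta\qquad\text{for all }y,y'\in\mathcal E(x,r). \tag{1.3}$$

Thus $\rho(x)^2$ is the time during which the process started at $x$ resembles a Brownian motion.

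**Assumption (A).** Under $\theta_0$ the process is non-explosive. The map $\theta\mapsto(c_\beta(x),\mu_\theta(x))$ is differentiable at $\theta_0$, locally uniformly in $x$. There is a locally bounded Borel function $\ell$ such that, for $\theta$ near $\theta_0$, all $x\in D$ and all $y\in\mathcal E(x,\rho(x)/4)$,

$$|\mu_\theta(y)-\mu(y)|_y+\frac{1\wedge\|c_\beta(y)-c(y)\|_y}{\rho(x)}\le\ell(x)\,|\theta-\theta_0|. \tag{1.4}$$

With derivatives taken at $\theta_0$, put $v_i=\sigma^{-1}\partial_{\alpha_i}\mu$ and $M_j=\sigma^{-1}(\partial_{\beta_j}c)\sigma^{-1}$. Both are bounded by $\ell$. Define

$$s(x,y)=\begin{pmatrix}(v_i(x)\cdot y)_i\\ \frac12\big(y^\top M_j(x)y-\operatorname{tr}M_j(x)\big)_j\end{pmatrix},\qquad I=\begin{pmatrix}(v_i\cdot v_{i'})_{i,i'}&0\\0&\frac12(\operatorname{tr}M_jM_{j'})_{j,j'}\end{pmatrix}.$$

The central sequence is built from truncated increments with exact centering:

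$$Y_k=\frac{\sigma(X_{t_k})^{-1}(X_{t_{k+1}}-X_{t_k})}{\sqrt{\Delta_n}}\mathbf 1_{\{X_{t_{k+1}}\in\mathcal E(X_{t_k},\rho(X_{t_k})/2)\}},$$

$$Z_n=\frac1{\sqrt n}\sum_{k=0}^{n-1}\big\{s(X_{t_k},Y_k)-\mathbb E_0[s(X_{t_k},Y_k)\mid X_{t_k}]\big\}.$$

Let $\Gamma_n=\operatorname{diag}(T_n^{-1/2}\mathrm{Id}_{d_1},n^{-1/2}\mathrm{Id}_{d_2})$. Likelihood ratios refer to absolutely continuous parts.

**Theorem 1.1** (Main result). *Assume* (A) *and* (1.2). *Suppose that under $\theta_0$ the process has an invariant probability $\pi$, and that*

$$\pi(\ell^2)<\infty. \tag{1.5}$$

*Put $I_0=\pi(I)$. Then, for every deterministic $h_n\to h$ and $\theta_n=\theta_0+\Gamma_nh_n$,*

$$\log\frac{dQ_{\theta_n,n}}{dQ_{\theta_0,n}}=h^\top Z_n-\frac12h^\top I_0h+o_{\mathbb P_0}(1),\qquad Z_n\xrightarrow{\mathcal L}\mathcal N(0,I_0). \tag{1.6}$$

Neither ergodicity nor non-explosion is assumed at $\theta\ne\theta_0$. When $I_0$ is nonsingular, $I_0^{-1}$ is therefore the Hájek–Le Cam bound. It is attained under (1.2) alone.

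**Corollary 1.2** (Efficient estimation). *Let $K\subset\Theta$ be compact, and let $\theta\mapsto(c_\beta,\mu_\theta)$ be continuous on $K$ for locally uniform convergence. There are estimators $\widehat\theta_n$ such that*

$$\Gamma_n^{-1}(\widehat\theta_n-\theta_0)=I_0^{-1}Z_n+o_{\mathbb P_0}(1)$$

*at every $\theta_0\in K$ at which Theorem 1.1 applies, $I_0$ is nonsingular, and no other $\theta\in K$ has the same coefficients $\pi$-almost everywhere.*

Condition (1.5) is stronger than finiteness of $I_0$, mainly through the factor $1/\rho$ in (1.4). This factor cannot be removed.

**Theorem 1.3** (Sharpness). *There is a model on $\mathbb R^3$ with smooth coefficients, known drift and a scalar parameter $\beta$ which has the following properties at $\beta_0=1$. It has an invariant probability $\pi$, it satisfies $\|c_\beta(x)-c(x)\|_x=|\beta-1|$ and $I\equiv1/2$, and* (A) *holds with $\pi(\ell^a)<\infty$ for every $0<a<2$. Nevertheless, along some scheme satisfying* (1.2), *the laws $Q_{1+1/\sqrt n,n}$ and $Q_{1,n}$ are asymptotically singular.*

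On a bounded horizon no integrability is needed.

**Theorem 1.4** (Fixed horizon). *Assume* (A). *Let $\Delta_n=T/n$ with $T$ fixed, and let the $\alpha$-component of $h_n$ vanish. Then the expansion in* (1.6) *holds with $I_0=T^{-1}\int_0^TI(X_s)ds$. The $\beta$-block of $Z_n$ converges stably to a centered mixed normal vector whose conditional covariance is the $\beta$-block of $I_0$.*

*Relation to earlier work.* Gobet (2001, 2002) proved the conclusions of Theorems 1.4 and 1.1 for uniformly elliptic diffusions on $\mathbb R^d$ whose coefficients have bounded derivatives. Nguyen (2026) treats smooth, uniformly elliptic models with Lipschitz drift and a polynomially decaying mesh. For CIR and CKLS, where the noise vanishes at the boundary, the high-frequency LAN results known to us assume a known diffusion coefficient. They are those of Ben Alaya et al. (2020), of Ning (2026) for CIR with Feller index $r>1$, and of Ning and Shimizu (2026) for CKLS with elasticity in $(1/2,1)$.

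The last two papers bound the sampled experiment by the continuous one and recover the score by exact centering. That comparison is unavailable once $\beta$ varies. We keep exact centering and the idea of comparing with a finer experiment (Le Cam and Yang, 1988), but our finer experiment observes the process about once per time $\rho(X)^2$. Section 2 shows that each such observation carries bounded information, Section 3 counts the observations, and Section 4 deduces LAN. Section 5 treats the classical models and proves Theorem 1.3. Appendix B gives further comparisons and credits.

## 2. Parabolic inputs and the stopped experiment

For finite measures write $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Constants in Sections 2 and 3 depend only on $d$. Put $p=d+3$, and let $B_r$ be the centered open ball of radius $r$.

For $R\ge1$, consider on $B_{2R}$ the operator

$$L=\tfrac12\operatorname{tr}(A\nabla^2)+b\cdot\nabla-\kappa.$$

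Here $A$ is symmetric and continuous on the closed ball, and $b$ and $\kappa\ge0$ are Borel. Call $L$ *$\varepsilon$-standard* if $\|A-\mathrm{Id}\|$, $|b|$ and $\kappa$ are at most $\varepsilon$.

Start the associated diffusion at a point $x$ with $|x|\le R$, kill it at rate $\kappa$, and let $\tau$ be its exit time from $B_{2R}$. The *outcome* is a symbol $\dagger$ if killing occurs before $\tau\wedge1$. Otherwise it is $X_1$ if $\tau>1$ (a *terminal* outcome), and $(\tau,X_\tau)$ if $\tau\le1$ (a *lateral* outcome).

**Lemma 2.1** (Analyticity in total variation). *There is $\varepsilon=\varepsilon(d)\in(0,1/10]$ with the following property. Let $L$ be $\varepsilon$-standard. Let $M$ (symmetric, continuous) and $v$ (Borel) be bounded by $\varepsilon$ and vanish outside $\overline B_R$. For $z\in[-1,1]$, let $\nu_z$ be the law of the outcome for the coefficients $(A+zM,b+zv,\kappa)$. Then $\nu_z$ has density $f_z=\sum_{m\ge0}z^mf^{(m)}$ with respect to a fixed measure that equals Lebesgue measure on $B_{2R}$, and*

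$$\int|f^{(m)}|\le C2^{-m},\qquad\int_{\rm lateral}|f^{(m)}|\le C2^{-m}R^{-1}. \tag{2.1}$$

*Moreover, the terminal densities of two $2\varepsilon$-standard operators with the same $\kappa$ differ in $L^1$ by at most $C(\|A-A'\|_\infty+\|b-b'\|_{L^p})$.*

*Proof.* Put $\mathcal Q_r=(0,1)\times B_r$ and $L_0=\frac12\operatorname{tr}\nabla^2$. Let $\mathcal W$ consist of the functions in $W^{1,2}_p(\mathcal Q_{2R})$ that vanish at $t=0$ and on the lateral boundary. We use two classical facts (Ladyzhenskaya et al., 1968, Theorem IV.9.1 and Lemma II.3.3):

- $\partial_t-L_0:\mathcal W\to L^p(\mathcal Q_{2R})$ is an isomorphism;
- $\|u\|_\infty+\|\nabla u\|_\infty\le C\|u\|_{\mathcal W}$, and $u$ is continuous on the closed cylinder.

The constants are uniform in $R\ge1$. Indeed, the bounds for $\partial_tu$ and $\nabla^2u$ follow from the case $R=1$ by scaling, $\|u\|_p\le\|\partial_tu\|_p$, and interpolation and embedding are local.

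By a Neumann series, $\partial_t-L$ is also an isomorphism for all *complex* measurable coefficients within some distance $\varepsilon_0(d)$ of those of $L_0$. Its inverse $\mathsf G$ is uniformly bounded and holomorphic in the coefficients. For real coefficients as in the lemma and $u\in W^{1,2}_p(\mathcal Q_{2R})$, the Itô–Krylov formula (Krylov, 1980, Section 2.10) gives

$$u(t,y)=\mathbb E_y\Big[e^{-\int_0^{t\wedge\tau}\kappa}u(t-t\wedge\tau,X_{t\wedge\tau})+\int_0^{t\wedge\tau}e^{-\int_0^s\kappa}(\partial_t-L)u(t-s,X_s)ds\Big]. \tag{2.2}$$

*Terminal outcomes.* For bounded Borel $g$, let $\mathsf S_tg(y)=\mathbb E_y[e^{-\int_0^t\kappa}g(X_t);\tau>t]$. By (2.2), $\mathsf Gg(t,\cdot)=\int_0^t\mathsf S_sg\,ds$. A second application, with the semigroup property, gives

$$t\,\mathsf S_tg=(\mathsf G\,\partial_t\,\mathsf Gg)(t,\cdot). \tag{2.3}$$

Let $w(y)=\exp(-\varepsilon\sqrt{1+|y-x|^2})$. If the coefficients of $L$ are within $4\varepsilon$ of those of $L_0$, then those of $wLw^{-1}$ are within $C\varepsilon$. Fix $\varepsilon$ so small that both distances are below $\varepsilon_0$. Then $w\mathsf Gw^{-1}:L^p\to\mathcal W$ is uniformly bounded, so

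$$|(\mathsf G\partial_t\mathsf Gg)(1,x)|\le C\|wg\|_{L^p(B_{2R})}.$$

Since $\|w\|_{L^p(\mathbb R^d)}\le C$, this functional of $g$ has a Lebesgue density of $L^1$ norm at most $C$, which is holomorphic in the coefficients. Cauchy's estimate on $|z|\le2$ gives the terminal part of (2.1). The last assertion of the lemma follows from the resolvent identity, because

$$\|w(L-L')w^{-1}\|_{\mathcal W\to L^p}\le C(\|A-A'\|_\infty+\|b-b'\|_{L^p}).$$

By (2.3), $t\mapsto\mathsf S_t1(x)$ is continuous on $(0,1]$. Hence lateral outcomes with $\tau=1$ have probability zero.

*Lateral outcomes.* Let $F$ be smooth with $F(0,\cdot)=0$, and let $\|F\|_\partial$ be its supremum on the lateral boundary. The function $u=F-\mathsf G(\partial_t-L)F$ solves $(\partial_t-L)u=0$. For $|y|\le R+\frac12$, formula (2.2) and Doob's inequality give

$$|u(t,y)|\le\|F\|_\partial\,\mathbb P_y(\tau\le1)\le CR^{-2}\|F\|_\partial.$$

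Put $r_m=R+\frac12-2^{-m-1}$. Apply the bound for $\mathsf G$ to $u$ times a cutoff between $B_{r_m}$ and $B_{r_{m+1}}$, and interpolate the gradient term. This yields

$$\|\nabla^2u\|_{L^p(\mathcal Q_{r_m})}\le\tfrac18\|\nabla^2u\|_{L^p(\mathcal Q_{r_{m+1}})}+C4^m\|u\|_{L^p(\mathcal Q_{R+1/2})}.$$

Iterating, and using $d/p<1$, we obtain

$$\|\nabla u\|_{L^p(\mathcal Q_R)}+\|\nabla^2u\|_{L^p(\mathcal Q_R)}\le CR^{-1}\|F\|_\partial.$$

Let $\mathsf G_z$ be the inverse for the perturbed coefficients. The perturbed equation with the same boundary values is solved by

$$u_z=u+z\,\mathsf G_z\big(\tfrac12\operatorname{tr}(M\nabla^2u)+v\cdot\nabla u\big).$$

Because $M$ and $v$ vanish outside $\overline B_R$, the function $z\mapsto u_z(1,x)$ is holomorphic and bounded by $CR^{-1}\|F\|_\partial$ on $|z|\le2$. For $z\in[-1,1]$ it equals $\int_{\rm lateral}F(1-s,y)\nu_z(ds,dy)$, by (2.2). By Cauchy's estimate and the Riesz theorem, its Taylor coefficients are given by measures of total variation at most $C2^{-m}R^{-1}$.

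Finally, the mass of $\dagger$ is one minus the other two masses. □

From now on $\delta=\varepsilon/10$. The next lemma passes to square roots using only nonnegativity, with no lower bound on the densities. Let $\varphi$ be the standard normal density on $\mathbb R^d$.

**Lemma 2.2** (Square roots). *Work in the setting of Lemma 2.1.*

(a) *$H(\nu_z,\nu_0)\le C|z|$. The restrictions to lateral outcomes are at distance at most $C|z|R^{-1/2}$.*

(b) *Let $R_n\to\infty$, $x=0$ and $\kappa=0$. Suppose that $(A_n,M_n)\to(\mathrm{Id},M)$ locally uniformly and $(b_n,v_n)\to(0,v)$ in $L^p_{\rm loc}$, where $M$ and $v$ are constant. Then the terminal densities satisfy $f_0^n\to\varphi$ in $L^1(\mathbb R^d)$. For $0<z_n\to0$,*

$$\frac{\sqrt{f^n_{z_n}}-\sqrt{f_0^n}}{z_n}\longrightarrow\frac12\Big(v\cdot y+\frac{y^\top My-\operatorname{tr}M}2\Big)\sqrt\varphi\quad\text{in }L^2(\mathbb R^d).$$

*Proof.* (a) Put $\Phi=\sum_m(1+m)^2|f^{(m)}|$. Almost everywhere, $z\mapsto f_z$ is nonnegative on $[-1,1]$ and its first two derivatives are bounded by $\Phi$. Taylor's formula at $z=-f^{(1)}/\Phi$ gives Glaeser's inequality $(f^{(1)})^2\le2\Phi f_0$. Therefore

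$$|f_z-f_0|\le|z|\sqrt{2\Phi f_0}+z^2\Phi/2.$$

If $f_0\ge z^2\Phi$, divide this inequality by $\sqrt{f_0}$. Otherwise both $f_0$ and $f_z$ are at most $3z^2\Phi$. In either case

$$|\sqrt{f_z}-\sqrt{f_0}|\le2|z|\sqrt\Phi, \tag{2.4}$$

and (a) follows from (2.1).

(b) Fix $z\in[-1,1]$ and $R'\ge1$. For large $n$, $f_z^n$ dominates the terminal density for the ball $B_{2R'}$. By the last assertion of Lemma 2.1, the latter converges in $L^1$ to its constant-coefficient counterpart. As $R'\to\infty$, that counterpart increases to the $\mathcal N(zv,\mathrm{Id}+zM)$ density $\varphi_z$. Since $\int f^n_z\le1$, it follows that $f_z^n\to\varphi_z$ in $L^1$.

By (2.1) and Vitali's theorem for $L^1$-valued holomorphic functions, every Taylor coefficient converges in $L^1(\mathbb R^d)$, and hence so does $\Phi^n$. Along subsequences, the difference quotient therefore converges almost everywhere to $\partial_z\varphi_z|_{z=0}/(2\sqrt\varphi)$. Generalized dominated convergence, based on (2.4), completes the proof. □

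## 3. A Hellinger bound by adaptive refinement

In this section $(c,\mu)$ is any admissible pair, possibly explosive, and $\rho$ is its regularity radius. Fix $t>0$ and put $\rho_t=\rho\wedge\sqrt t$. The first two lemmas are of a classical type and are proved in Appendix A.

**Lemma 3.1** (Covering). *The function $\rho$ is positive and upper semicontinuous, and*

$$\rho(x)/3\le\rho(y)\le3\rho(x)\qquad\text{for }y\in\mathcal E(x,\rho(x)/2). \tag{3.1}$$

*There are points $x_j$, with $r_j=\delta\rho_t(x_j)$, such that the cores $\mathcal E(x_j,r_j)$ cover $D$ and the cells $\mathcal E_j=\mathcal E(x_j,2r_j)$ are locally finite. The cells split into $N_d$ classes, each consisting of cells with disjoint closures. If $y\in\overline{\mathcal E_j}$, then $\mathcal E_j\subset\mathcal E(y,\rho_t(y)/4)$.*

**Lemma 3.2** (Chain inequality). *Let $P$ and $P'$ be laws of a sequence with values in standard Borel spaces. Let $H_l$ be the Hellinger distance between their conditional laws of the $l$th term given the preceding ones. Then $H^2(P,P')\le9\,\mathbb E_P\sum_lH_l^2$.*

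The next result replaces Girsanov's theorem when the diffusion matrix changes. Its right side involves only the law of the first process.

**Proposition 3.3** (Hellinger bound). *Let $(c',\mu')$ be another admissible pair, and let $P_t,P_t'$ be the two transition kernels on $D\cup\{\partial\}$. Put*

$$\gamma(y)=\|c'(y)-c(y)\|_y+\rho_t(y)|\mu'(y)-\mu(y)|_y,\qquad e(x)=1\wedge\sup_{\mathcal E(x,\rho_t(x)/4)}\gamma.$$

*Then, for all $x\in D$,*

$$H^2\big(P_t(x,\cdot),P'_t(x,\cdot)\big)\le C\Big\{e(x)^2+\mathbb E_x\Big[1\wedge\int_0^{t\wedge\zeta}\frac{e(X_s)^2}{\rho_t(X_s)^2}ds\Big]\Big\}. \tag{3.2}$$

*Proof.* A supremum over $\mathcal E(x,r)$ is lower semicontinuous in $(x,r)$, so $e$ is Borel. Put $\kappa=(e/\rho_t)^2$ and $e_j=1\wedge\sup_{\mathcal E_j}\gamma$. By Lemma 3.1,

$$e_j\le e,\qquad e_j^2r_j^{-2}\le C\kappa\qquad\text{on }\overline{\mathcal E_j}. \tag{3.3}$$

*Intermediate processes.* Call $j$ good if $e_j\le\delta$, and bad otherwise. Take a continuous partition of unity $(\phi_j)$ subordinate to the cores. For $0\le i\le N_d$, set

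$$(c^i,\mu^i)=(c,\mu)+(c'-c,\mu'-\mu)\sum_{j\text{ good, of class}\le i}\phi_j .$$

These pairs are admissible, and $\|c^i-c\|_y\le\delta$ and $\rho_t|\mu^i|_y\le2\delta$ everywhere. Let $L^i$ be their generators. Choose $\psi_j\in C_c^\infty(\mathcal E_j)$ with values in $[0,1]$, equal to one on the closed core, and with $|L^i\psi_j|\le Cr_j^{-2}$.

Kill every process at rate $\kappa$, sending it to a state $\dagger\ne\partial$. All functions are taken to vanish at $\dagger$ and $\partial$. Let $\overline P^i$ be the law at time $t$ of the $i$th killed process started at $x$, and put

$$m_i=\overline P^i(\{\dagger\})=\overline{\mathbb E}^i\int_0^t\kappa(X_s)ds.$$

Killing turns this occupation integral into a probability, which can be compared between processes with singular path laws. We claim that

$$H^2(\overline P^{i-1},\overline P^i)\le C\big(e(x)^2+m_{i-1}\big). \tag{3.4}$$

*The refined experiment.* Let $F$ be the union of the closed cores of the good cells of class $i$. Put $S_0'=0$. Let $S_l$ be the first time from $S'_{l-1}$ on at which the process is in $F$, or $t$ if that is earlier. If $S_l<t$, let $j=j(l)$ be the cell concerned, and let $S_l'$ be the earliest of $t$, $S_l+r_j^2$, the next exit from $\mathcal E_j$, and the killing time. If $S_l=t$, put $S'_l=t$.

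Record the successive times $S_1,S_1',S_2,\dots$ and the states at these times. Once the process has been killed, record only $\dagger$. If $S_l<t$ for all $l$, then local finiteness and path continuity force $\zeta=\lim S_l$, so that $X_t=\partial$. In every case, $X_t$ is a function of the record.

The coefficients with indices $i-1$ and $i$ agree off $F$. The passages from $S'_{l-1}$ to $S_l$ therefore have the same conditional law under both.

For the passage from $S_l<t$ to $S_l'$, put $u=r_j^2\wedge(t-S_l)$. Rescale time by $u$ and space by $y\mapsto u^{-1/2}\sigma(x_j)^{-1}(y-x_j)$. This gives the experiment of Section 2 with $R=r_j/\sqrt u\ge1$ and

$$\|A-\mathrm{Id}\|\le3\delta,\qquad|b|\le7\delta^2,\qquad u\kappa\le9\delta^2.$$

The perturbation is bounded by $2e_j$. It vanishes outside $\overline B_R$, since cells of one class are disjoint. By Lemma 2.2(a) with $z=2e_j/\varepsilon$, the conditional Hellinger distance is at most $Ce_j$. Lemma 3.2 now gives

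$$H^2(\overline P^{i-1},\overline P^i)\le C\,\overline{\mathbb E}^{i-1}\sum_le_{j(l)}^2\mathbf 1_{\{S_l<t\}}. \tag{3.5}$$

*Counting the observations.* Let $\Psi=\sum e_j^2\psi_j$, summed over the good cells of class $i$. By (3.3), $0\le\Psi\le e^2$ and $|L^{i-1}\Psi|\le C\kappa$. Killing only decreases $\Psi$. Dynkin's formula, localization and Fatou's lemma therefore give

$$\overline{\mathbb E}^{i-1}\big[e_{j(l)}^2;S_l<t\big]\le\overline{\mathbb E}^{i-1}\Big[\Psi(X_{S'_{l-1}})\mathbf 1_{\{S'_{l-1}<t\}}+C\int_{S'_{l-1}}^{S_l}\kappa(X_s)ds\Big].$$

Let $l\ge1$ and $S_l'<t$. Either $\Psi(X_{S_l'})=0$, or the process has spent the time $r_j^2$ in $\mathcal E_j$. In both cases (3.3) gives $\Psi(X_{S'_l})\le C\int_{S_l}^{S_l'}\kappa(X_s)ds$. Summing over $l$ bounds the expectation in (3.5) by $e(x)^2+Cm_{i-1}$. This proves (3.4).

*Conclusion.* Put $a=e(x)^2+m_0$. Since $\sqrt{m_i}\le\sqrt{m_{i-1}}+H(\overline P^{i-1},\overline P^i)$, induction shows that $m_{N_d}$ and $H^2(\overline P^0,\overline P^{N_d})$ are at most $Ca$.

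The last intermediate pair equals $(c',\mu')$ off the closed cores of the bad cells. On those cores, $\sum_{j\text{ bad}}e_j^2\psi_j\ge\delta^2$. By Dynkin's formula for this function, the last killed process hits them by time $t$ with probability at most $C(e(x)^2+m_{N_d})$. Hence the killed law $\overline P'$ for $(c',\mu')$ satisfies $H^2(\overline P^0,\overline P')\le Ca$, and consequently $\overline P'(\{\dagger\})\le Ca$.

Removing the killing changes a law by at most twice the mass of $\dagger$ in squared Hellinger distance. Finally, $m_0=\mathbb E_x[1-\exp(-\int_0^{t\wedge\zeta}\kappa(X_s)ds)]$, which proves (3.2). □

## 4. Transfer from the stopped experiment to sampled likelihoods

Assume (A), and write $\Delta=\Delta_n\le1$. Let $\mathbb P_x$ be the law under $\theta_0$ started at $x$, and put $N_k=(W_{t_{k+1}}-W_{t_k})/\sqrt\Delta$. Then

$$\sup_{x,\Delta}\mathbb E_x|Y_0|^8<\infty,\qquad\mathbb E_x|Y_0-N_0|^4\to0\ \text{ locally uniformly as }\Delta\to0. \tag{4.1}$$

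Indeed, $|Y_0|\le1$ if $\Delta\ge\rho(x)^2$. Otherwise, use $|Y_0|\le\Delta^{-1/2}|X_{\tau\wedge\Delta}-x|_x$, where $\tau$ is the exit time from $\mathcal E(x,\rho(x)/2)$, together with (1.3) and the Burkholder–Davis–Gundy inequality. The second claim follows from the first, continuity of $\sigma$ and local boundedness of $\mu$.

**Proposition 4.1** (One-step expansion). *Let $\Delta\to0$, $\theta_n\to\theta_0$ and $0<z_n\to0$. Suppose that*

$$h_n=z_n^{-1}\big(\sqrt\Delta(\alpha_n-\alpha_0),\ \beta_n-\beta_0\big)$$

*is bounded. Let $q$ and $q'$ be the densities of $\Delta^{-1/2}\sigma(x)^{-1}(X_\Delta-x)$ under $\theta_0$ and $\theta_n$, given $X_0=x$, with respect to Lebesgue measure plus a singular measure that also carries $\partial$. Put*

$$r_n(x)=\int\Big(\frac{\sqrt{q'}-\sqrt q}{z_n}-\frac12h_n^\top s(x,Y_0)\sqrt q\Big)^2,\qquad V_m=\frac1\Delta\int_0^\Delta(\ell^2\mathbf 1_{\{\ell>m\}})(X_s)ds.$$

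*For each fixed $m>0$,*

$$r_n(x)\le Cz_n^{-2}\,\mathbb E_x[1\wedge z_n^2V_m]+w_n(x),\qquad0\le w_n\le C(\ell^2+m^2), \tag{4.2}$$

*where $w_n\to0$ at every Lebesgue point of $\partial_\alpha\mu$. If $\alpha_n=\alpha_0$, the convergence is locally uniform. The constant depends only on $d$ and $\sup_n|h_n|$.*

*Proof. The global bound.* Apply (1.4) at $\theta_n$ and at $(\alpha_0,\beta_n)$, and use (3.1) and $\rho\sqrt\Delta\le\rho_\Delta$. The function $e$ of Proposition 3.3, with $t=\Delta$, then satisfies

$$e\le Cz_n\,\ell\,\rho_\Delta/\sqrt\Delta\le Cz_n\ell. \tag{4.3}$$

Since $V_0\le V_m+m^2$, Proposition 3.3 and (4.1) give

$$r_n\le Cz_n^{-2}\mathbb E_x[1\wedge z_n^2V_m]+C(\ell^2+m^2).$$

Define $w_n$ as the positive part of $r_n-Cz_n^{-2}\mathbb E_x[1\wedge z_n^2V_m]$, with $C$ large. It remains to prove $w_n(x_n)\to0$ in two cases: $x_n=x_*$ is a Lebesgue point, or $x_n\to x_*\in D$ and $\alpha_n=\alpha_0$. We may assume $h_n\to h$, and we write $x=x_n$. By Lemma 3.1, $\rho(x)$ is bounded below, and $\mathcal E(x,4\rho(x)/5)$ stays in a compact subset of $D$.

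Let $\chi$ be continuous with values in $[0,1]$, equal to one on $\mathcal E(x,\rho(x)/3)$ and to zero off $\mathcal E(x,2\rho(x)/5)$. Define

$$(c^\circ,\mu^\circ)=\chi\,(c,\mu)+(1-\chi)(c_{\beta_n},\mu_{\theta_n}),$$

and let $q^\circ$ be the corresponding density.

*The distant perturbation.* For the pairs $(c,\mu)$ and $(c^\circ,\mu^\circ)$, the function $e$ obeys (4.3). For large $n$ it also vanishes on $\mathcal E(x,\rho(x)/4)$. The probability of leaving this set before time $\Delta$ tends to zero. Proposition 3.3 therefore gives

$$z_n^{-2}H^2(q,q^\circ)\le Cz_n^{-2}\mathbb E_x[1\wedge z_n^2V_m]+o(1). \tag{4.4}$$

*The nearby perturbation.* Rescale time by $\Delta$ and space by $y\mapsto\Delta^{-1/2}\sigma(x)^{-1}(y-x)$. Put $R_n=2\rho(x)/(5\sqrt\Delta)\to\infty$. For large $n$, the pair $(c^\circ,\mu^\circ)$ becomes $\varepsilon$-standard on $B_{2R_n}$, and it converges locally uniformly to $(\mathrm{Id},0)$.

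The rescaled coefficients of $\theta_n$ differ from it by $z_n(M_n,v_n)$, where $M_n$ and $v_n$ are uniformly bounded and vanish outside $B_{R_n}$. By (A),

$$M_n\to\sum_jh^\beta_jM_j(x_*)\ \text{ locally uniformly},\qquad v_n\to\sum_ih^\alpha_iv_i(x_*)\ \text{ in }L^p_{\rm loc}.$$

The first limit uses continuity of $\partial_\beta c$, which is a locally uniform limit of continuous functions. The second uses the Lebesgue point property, or $h^\alpha=0$. After moving a constant factor from $(M_n,v_n)$ to $z_n$, Lemma 2.2(b) applies. The two terminal densities $f^\circ$ and $f'$ thus tend to $\varphi$ in $L^1$, and

$$z_n^{-1}(\sqrt{f'}-\sqrt{f^\circ})\to\tfrac12h^\top s(x_*,\cdot)\sqrt\varphi\quad\text{in }L^2. \tag{4.5}$$

*Paths that exit.* Write $q^\circ=f^\circ+g^\circ$ and $q'=f'+g'$, where $g^\circ$ and $g'$ arise by continuing the lateral outcomes up to time $\Delta$. By (2.1), $\int g^\circ\to0$. By Lemma 2.2(a), the two lateral laws are at Hellinger distance $o(z_n)$.

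To compare the continuations, apply Proposition 3.3 with first pair $(c^\circ,\mu^\circ)$ and any $t\le\Delta$. The regularity radius $\rho^\circ$ of this pair is bounded below on $\operatorname{supp}\chi$ uniformly in large $n$, because $c^\circ\to c$ and $\mu^\circ\to\mu$ locally uniformly. By (3.1), $\rho^\circ_t=\sqrt t$ wherever $e\ne0$. Also $\sup e=O(z_n)$. Hence the continuations are at distance $O(z_n)$, uniformly in their starting point and duration. Convexity and data processing give

$$H(g^\circ,g')\le O(z_n)\Big(\int g^\circ\Big)^{1/2}+o(z_n)=o(z_n).$$

Now $|\sqrt{f'+g'}-\sqrt{f'+g^\circ}|\le|\sqrt{g'}-\sqrt{g^\circ}|$. Moreover,

$$\sqrt{f'+g^\circ}-\sqrt{f^\circ+g^\circ}=\omega_n(\sqrt{f'}-\sqrt{f^\circ}),$$

where $0\le\omega_n\le1$ and $\omega_n\to1$ in $\varphi$-measure. So (4.5) also holds with $q',q^\circ$ in place of $f',f^\circ$.

Finally, $q\to\varphi$ in $L^1$, by Lemma 2.2(b) applied to $(c,\mu)$. Together with (4.1), this gives $s(x,Y_0)\sqrt q\to s(x_*,\cdot)\sqrt\varphi$ in $L^2$. Combining these limits with (4.4) proves $w_n(x_n)\to0$. □

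*Proof of Theorems 1.1 and 1.4.* Unless otherwise stated, limits are in $\mathbb P_0$-probability. Write $\mathbb E^k$ for conditional expectation given the path up to $t_k$.

*Averages.* In the setting of Theorem 1.1, let $f\in L^1(\pi)$ be locally bounded. Let $0\le u_n\le C(1+\ell^2)$, with $u_n\to0$ almost everywhere. Then

$$\frac1{T_n}\int_0^{T_n}f(X_s)ds\to\pi(f),\qquad\frac1n\sum_kf(X_{t_k})\to\pi(f),\qquad\frac1n\sum_ku_n(X_{t_k})\to0. \tag{4.6}$$

To see this, recall that the process is strong Feller and, by the support theorem, irreducible. So $\pi$ is ergodic and equivalent to every $P_t(x,\cdot)$ (Da Prato and Zabczyk, 1996, Sections 4.1–4.2). By Krylov's estimate, $\pi$ is absolutely continuous.

Under the stationary law, the first limit is the ergodic theorem. The second follows by approximating $f$ in $L^1(\pi)$ by functions in $C_c(D)$, and the third by dominated convergence. The law of $(X_s)_{s\ge1}$ under $\mathbb P_0$ is absolutely continuous with respect to its stationary law, and times below one contribute $O(1/T_n)$ almost surely. This proves (4.6).

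In the setting of Theorem 1.4, the path stays in a compact set. The third limit then holds whenever $u_n\to0$ locally uniformly, and Riemann sums of continuous functions converge. Thus, in both settings,

$$\frac1n\sum_kh^\top I(X_{t_k})h\to J:=h^\top I_0h.$$

*The remainder.* Apply Proposition 4.1 with $z_n=n^{-1/2}$, and put

$$U_k=1\wedge\frac1{T_n}\int_{t_k}^{t_{k+1}}(\ell^2\mathbf 1_{\{\ell>m\}})(X_s)ds.$$

Then $n^{-1}\sum r_n(X_{t_k})\le C\sum\mathbb E^kU_k+o_{\mathbb P_0}(1)$. Stopping when the partial sums of $U_k$ first exceed one gives, for $a>0$,

$$\mathbb P_0\Big(\sum\mathbb E^kU_k>a\Big)\le\mathbb P_0\Big(\sum U_k>1\Big)+a^{-1}\mathbb E_0\Big[2\wedge\sum U_k\Big].$$

The right side vanishes as $n\to\infty$ and then $m\to\infty$. This follows from (4.6) and (1.5) in the ergodic case, and from local boundedness of $\ell$ on a fixed horizon. Hence

$$\frac1n\sum_kr_n(X_{t_k})\to0. \tag{4.7}$$

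*The likelihood.* Let $\xi_k=\sqrt{q'/q}-1$, evaluated at the $k$th transition. Let $H_k$ be the Hellinger distance between the two transition laws from $X_{t_k}$. Then $2\mathbb E^k\xi_k=-H_k^2$.

The variables $\eta_k=n^{-1/2}h^\top s(X_{t_k},N_k)$ are martingale differences with $\sum\mathbb E^k\eta_k^2\to J$. They satisfy the conditional Lindeberg condition, by the third limit in (4.6). Consequently $\sum\eta_k^2\to J$ and $\max_k|\eta_k|\to0$.

By (4.1), the same limit shows that $n^{-1}\sum\mathbb E^k|s(X_{t_k},Y_k)-s(X_{t_k},N_k)|^2\to0$. Lenglart's inequality then gives

$$Z_n=n^{-1/2}\sum_ks(X_{t_k},N_k)+o_{\mathbb P_0}(1). \tag{4.8}$$

From (4.7) and the triangle inequality in $L^2$ we also obtain

$$\sum_k\mathbb E^k(2\xi_k-\eta_k)^2\to0,\qquad\sum_kH_k^2\to J/4.$$

By Lenglart's inequality again,

$$2\sum_k\xi_k=h^\top Z_n-J/4+o_{\mathbb P_0}(1),\qquad\sum_k\xi_k^2\to J/4,\qquad\max_k|\xi_k|\to0.$$

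The log-likelihood ratio is $2\sum\log(1+\xi_k)$, so the expansion follows from Taylor's formula.

In the ergodic case, (4.8) and the martingale central limit theorem give $Z_n\to\mathcal N(0,I_0)$ in law. On a fixed horizon, the $\beta$-block of (4.8) is a sum of centered even functions of Brownian increments with continuous adapted coefficients. Its stable convergence follows from Jacod and Shiryaev (2003, Theorem IX.7.28). □

Corollary 1.2 is proved in Appendix A.3.

## 5. Classical models and sharpness

**Corollary 5.1.** *Theorem 1.1 and Corollary 1.2 apply to the following models, with all parameters unknown.*

(i) *CKLS and CIR:*
$$dX=(a-bX)dt+\varsigma X^\gamma dW\quad\text{on }(0,\infty),$$
*with $\alpha=(a,b)$, $\beta=(\varsigma,\gamma)$ and $a,b,\varsigma>0$. Either $\gamma>1/2$, or $\gamma=1/2$ and $r=2a/\varsigma^2>1$.*

(ii) *Wright–Fisher on the open simplex with $d+1$ types:*
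$$c_\beta(x)=\beta(\operatorname{diag}x-xx^\top),\qquad\mu_i(x)=\tfrac12\Big(\alpha_i-x_i\sum_{j\le d+1}\alpha_j\Big),$$
*with $\min_j\alpha_j>\beta>0$.*

(iii) *Wishart on the positive definite $m\times m$ matrices:*
$$dX=(a\Sigma-BX-XB^\top)dt+X^{1/2}dW\,\Sigma^{1/2}+\Sigma^{1/2}dW^\top X^{1/2},$$
*with $\alpha=(a,B)$, $\beta=\Sigma$ positive definite, $a>m+1$, and the spectrum of $B$ in the open right half-plane.*

*Proof.* Non-explosion and the invariant laws are classical. For $y\in\mathcal E(x,\rho(x)/4)$, both points $x\pm4(y-x)$ lie in $D$. Hence $\frac34x\le y\le\frac54x$, coordinatewise in (ii) and as matrices in (iii).

(i) By (1.3), $1/\rho(x)\le C\{1+x^{\gamma-1}+(1+x)x^{-\gamma}\}$. Since $1\wedge|e^u-1|\le2|u|$, we may take for $\ell$ this bound multiplied by $C(1+|\log x|)$. At infinity, the invariant density is $O(x^{-2\gamma})$ if $\gamma\ge1$ and decays faster than any power otherwise. At zero, it vanishes faster than any power if $\gamma>1/2$ and is of order $x^{r-1}$ if $\gamma=1/2$. Thus (1.5) holds.

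(ii) Here $|v|_x^2=\beta^{-1}\sum_{i\le d+1}v_i^2/x_i$, with $v_{d+1}=-\sum_{i\le d}v_i$. So $\rho^{-2}\le C\sum_i1/x_i$, and we may take $\ell^2=C\sum_i1/x_i$. This is integrable under the Dirichlet law with parameters $\alpha_i/\beta>1$.

(iii) The quadratic form of $c_\beta(x)$ is $U\mapsto4\operatorname{tr}(UxU\Sigma)$, which is linear and monotone in $x$ and in $\Sigma$. In an eigenbasis of $x$, with eigenvalues $\lambda_i$, we have $|v|_x^2\asymp\sum_{i,j}v_{ij}^2/(\lambda_i+\lambda_j)$. It follows that

$$\|x^{-1/2}vx^{-1/2}\|^2\le C\operatorname{tr}(x^{-1})|v|_x^2,\qquad|\mu(x)|_x^2+|\partial_\theta\mu(x)|_x^2\le C\operatorname{tr}(x+x^{-1}).$$

So we may take $\ell^2=C\operatorname{tr}(x+x^{-1})$. This is integrable under a Wishart law with $a>m+1$ degrees of freedom.

In each case the parametrization is injective, and the derivatives within each block are linearly independent continuous functions. Since $\pi$ has full support, $I_0$ is nonsingular and the identifiability condition holds. □

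The restrictions $r>1$, $\min_j\alpha_j>\beta$ and $a>m+1$ are exactly the conditions for $I_0$ to be finite. Case (i) contains the pointwise LAN theorems of Ning (2026) and Ning and Shimizu (2026) as submodels.

Theorem 1.1 also covers differentiably parametrized models on $\mathbb R^d$ in which $\pi$ has all moments and $c$, $c^{-1}$, $\nabla c$, $\mu$ and the Lipschitz constants in $\theta$ grow polynomially. In that case $1/\rho$ and $\ell$ grow polynomially as well. This includes superlinear and discontinuous drifts.

*Proof of Theorem 1.3.* The notation in this proof is independent of that in Section 4. Put

$$\lambda=\cosh,\qquad g=\frac1{2\lambda},\qquad\omega=g+\tfrac12g''-g'\tanh.$$

The functions $g$, $g'$ and $\omega$ are bounded. For $0<\beta<3$, let $X=(Y,U,V)$ start at zero and solve

$$\begin{aligned}dY&=-\tanh Y\,dt+dW^1,\\ dU&=-\lambda(Y)^2U\,dt+\sqrt{2\beta}\,\lambda(Y)dW^2,\\ dV&=\{\lambda(Y)(U^2-1)-V-\omega(Y)U^2\}dt+dW^3.\end{aligned}$$

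The system is non-explosive, since the last two equations are successively linear. Given $Y$, the variable $U_t$ is centered Gaussian with variance at most $\beta$. By Itô's formula, the observable process $\Xi=V+g(Y)U^2$ satisfies

$$d\Xi=\{(\beta-1)\lambda(Y)-\Xi\}dt+d\mathcal M,\qquad d\mathcal M=g'(Y)U^2dW^1+\sqrt{2\beta}\,UdW^2+dW^3. \tag{5.1}$$

*The assumptions.* At $\beta=1$, the pair $(Y,U)$ has the invariant law $\frac12\cosh^{-2}y\,dy\otimes\mathcal N(0,1)$. Adjoining $\Xi_t=\int_{-\infty}^te^{s-t}d\mathcal M_s$ gives an invariant law $\pi$ under which $U$ and $V$ have all moments. Since $|\lambda'|\le\lambda$, condition (1.3) gives

$$1/\rho(y,u,v)\le C\{\lambda(y)(1+u^2)+|v|\}.$$

Thus (A) holds with $\ell=1/\rho$, and $\pi(\ell^a)<\infty$ for $0<a<2$. The claims about $c_\beta$ and $I$ follow from $c_\beta=\operatorname{diag}(1,2\beta\lambda^2,1)$.

*Singularity.* Fix $\Delta\le1$ and $m\ge1$. Put $\phi=\lambda\wedge m$ and $a_m=\pi(\phi(Y)^2)$. Since $\pi(\lambda(Y)^2)=\infty$, we have $a_m\to\infty$. By (5.1),

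$$\frac1{\sqrt n}\sum_k\phi(Y_{t_k})(\Xi_{t_{k+1}}-e^{-\Delta}\Xi_{t_k})=\frac{\beta-1}{\sqrt n}\sum_k\phi(Y_{t_k})\int_{t_k}^{t_{k+1}}e^{s-t_{k+1}}\lambda(Y_s)ds+\mathcal R_n.$$

Here $\mathcal R_n$ is a sum of martingale differences with variance at most $C\Delta a_m+o(1)$, uniformly in $\beta$.

The first term on the right vanishes at $\beta=1$. At $\beta=1+n^{-1/2}$ it is an ergodic average of $Y$, whose law does not depend on $\beta$. Its limit is at least $c_0\Delta a_m$ for an absolute constant $c_0>0$, because $\lambda(Y_s)\ge\phi(Y_0)e^{-s-|W^1_s|}$.

Compare the left side with $c_0\Delta a_m/2$. By Chebyshev's inequality, this test has limiting error probabilities at most $C/(\Delta a_m)$. Letting $m\to\infty$ shows that, for every fixed $\Delta$, the total variation distance between the two laws tends to one.

Choose an increasing sequence $n_j\ge j^2$ such that this distance exceeds $1-1/j$ whenever $\Delta=1/j$ and $n\ge n_j$. Put $\Delta_n=1/j$ for $n_j\le n<n_{j+1}$. This scheme satisfies (1.2) and has the required property. □

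## Appendix A. Technical proofs

### A.1 Covering

*Proof of Lemma 3.1.* Positivity of $\rho$ follows from admissibility. If $x_m\to x$, every point of $\mathcal E(x,r)$ eventually belongs to $\mathcal E(x_m,r)$. So $\{\rho\ge r\}$ is closed in $D$.

Let $y\in\mathcal E(x,\rho(x)/2)$. Then $\mathcal E(y,\rho(x)/3)\subset\mathcal E(x,\rho(x))$, so $\rho(y)\ge\rho(x)/3$. If $\rho(y)\ge2\rho(x)$, then $x\in\mathcal E(y,\rho(y)/2)$, and exchanging the two points gives $\rho(y)\le3\rho(x)$. This proves (3.1), and the same bounds follow for $\rho_t$.

Put $r(x)=\delta\rho_t(x)$. Suppose the closures of $\mathcal E(x,2r(x))$ and $\mathcal E(x',2r(x'))$ meet, with $r(x')\le r(x)$. Then $x'\in\mathcal E(x,5r(x))$. The two radii therefore differ by a factor at most $3$, and the two norms by a factor at most $1+\delta$.

Take a maximal disjoint family of ellipsoids $\mathcal E(x_j,r(x_j)/5)$. By maximality and the preceding comparison, the cores cover $D$. By comparison of volumes, each closed cell meets fewer than $N_d$ others. This gives local finiteness, and a greedy coloring gives the classes. The final inclusion follows from (3.1) and $\delta\le1/100$. □

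### A.2 Chain inequality

*Proof of Lemma 3.2.* Let $\xi_l$ be the square root of the density of the absolutely continuous part of the $l$th conditional law of $P'$ with respect to that of $P$. Under $P$ and given the past, $\xi_l$ has mean $1-H_l^2/2$, and $(\xi_l-1)^2$ has mean at most $H_l^2$.

The function $\phi(u)=4/(1+u)-2$ satisfies $\phi(1)=0$ and $\phi(u)\ge1-u$. For $u,\xi\ge0$,

$$\phi(u\xi)\le\phi(u)+\frac{4u}{(1+u)^2}(1-\xi)+4(\xi-1)^2.$$

Hence

$$1-\mathbb E_P[\xi_1\cdots\xi_m]\le\mathbb E_P\,\phi(\xi_1\cdots\xi_m)\le\tfrac92\,\mathbb E_P\sum_{l\le m}H_l^2.$$

The left side is half the squared Hellinger distance for the first $m$ terms. It increases to $H^2(P,P')/2$. □

### A.3 Efficient estimation

*Proof of Corollary 1.2. A shrinking confidence region.* Let $L_\theta$ and $P^\theta_t$ be the generator and the semigroup. Choose countably many pairs $(f_j,g_j)$ in $C_c^\infty(D)$ that determine the coefficients through the integrals of $g_jL_\theta f_j$. For instance, pair cutoffs of the monomials of degree one and two with a dense family of functions $g$. Put

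$$G_{n,j}(\theta)=\frac1{T_n}\sum_kg_j(X_{t_k})\{f_j(X_{t_{k+1}})-P^\theta_\Delta f_j(X_{t_k})\},$$

$$K_n=\Big\{\theta\in K:\sum_j2^{-j}\big(1\wedge|G_{n,j}(\theta)|\big)\le T_n^{-1/4}\Big\}.$$

The conditional variance of $f_j(X_\Delta)$ is $O(\Delta)$, uniformly in the starting point and in $\theta\in K$. We may therefore scale $g_j$ so that $\mathbb E_\theta G_{n,j}(\theta)^2\le1/T_n$ on $K$. Then $\mathbb P_0(\theta_0\in K_n)\to1$.

The family $\{L_\theta f_j:\theta\in K\}$ is compact in the supremum norm, so almost every point is a Lebesgue point of all its members. At such points, Dynkin's formula and Krylov's estimate at the scale $\sqrt\Delta$ give

$$\sup_{\theta\in K}\big|\Delta^{-1}(P_\Delta^\theta f_j-f_j)-L_\theta f_j\big|\to0,$$

and the left side is bounded. By (4.6) and compactness, $G_{n,j}(\theta)\to\pi(g_j(L_{\theta_0}-L_\theta)f_j)$ in probability, uniformly on $K$. These limits are continuous in $\theta$, and they all vanish only at $\theta_0$. Hence $\sup_{\theta\in K_n}|\theta-\theta_0|\to0$ in probability.

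*The rate.* Let $\widetilde\theta_n$ maximize the likelihood over those points of the lattice $\Gamma_n\mathbb Z^{d_1+d_2}$ whose lattice cell meets $K_n$. There is a deterministic $\epsilon_n\to0$, used only in the analysis, such that with probability tending to one these points lie within $\epsilon_n$ of $\theta_0$ and include the point whose cell contains $\theta_0$. By Theorem 1.1, the log-likelihood ratio of that point is $O_{\mathbb P_0}(1)$.

Consider the lattice points $\theta=\theta_0+\Gamma_nh$ with $|h|\ge1$ and $|\theta-\theta_0|\le\epsilon_n$. Proposition 4.1 applies along every sequence of them, with $z_n=|h|/\sqrt n$ and direction $h/|h|$. Also

$$z_n^{-2}(1\wedge z_n^2V_m)\le n(1\wedge V_m/n).$$

So the maximum of $r_n(x)$ over these points satisfies (4.2) with $n^{-1/2}$ in place of $z_n$, as one sees by following a maximizing sequence at each $x$. That maximum therefore satisfies (4.7). Since $I_0$ is nonsingular, there is $c_0>0$ such that the event

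$$\Omega_n=\Big\{\sum_kH_k(\theta)^2\ge c_0|h|^2\text{ for all these }\theta\Big\}$$

has probability tending to one.

Let $\Lambda_n(\theta)$ be the log-likelihood ratio. Since $\mathbb E^k(1+\xi_k)=1-H_k^2/2$, we have $\mathbb E_0\exp\{\frac12\Lambda_n(\theta)+\frac12\sum_kH_k(\theta)^2\}\le1$. Thus

$$\mathbb P_0\big(\Omega_n,\ \Lambda_n(\theta)\ge-a\big)\le e^{(a-c_0|h|^2)/2}.$$

Summing over the lattice shows that $\widetilde h_n=\Gamma_n^{-1}(\widetilde\theta_n-\theta_0)$ is tight.

*Le Cam's correction.* Put $\lambda_n(u)=\Lambda_n(\widetilde\theta_n+\Gamma_nu)-\Lambda_n(\widetilde\theta_n)$, which does not involve $\theta_0$. In any bounded set, $\widetilde h_n$ takes boundedly many values. Theorem 1.1 therefore gives

$$\lambda_n(u)=u^\top(Z_n-I_0\widetilde h_n)-\tfrac12u^\top I_0u+o_{\mathbb P_0}(1).$$

With $\mathbf e_i$ the unit vectors, set

$$\widehat b_i=\tfrac12\{\lambda_n(\mathbf e_i)-\lambda_n(-\mathbf e_i)\},\qquad\widehat I_{ij}=\lambda_n(\mathbf e_i)+\lambda_n(\mathbf e_j)-\lambda_n(\mathbf e_i+\mathbf e_j).$$

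Then $\widehat\theta_n=\widetilde\theta_n+\Gamma_n\widehat I^{-1}\widehat b$ has the stated expansion. On the event of vanishing probability where this expression is undefined, define $\widehat\theta_n$ arbitrarily. □

## Appendix B. Related literature

**Likelihood expansions.** The proofs of Gobet (2001, 2002), Ben Alaya et al. (2020) and Fukasawa and Ogihara (2022) use Malliavin calculus, which requires derivatives of the coefficients in the state variable. Nguyen (2026) uses high-order density expansions and also obtains the asymptotics of the exact maximum likelihood estimator, which we do not study. That paper excludes square-root coefficients, superlinear drifts and parameters shared by the two coefficients. Ning and Shimizu (2026) prove uniformity on compact parameter sets and a rate for the information loss, neither of which is claimed here. Alfonsi et al. (2016) treat continuously observed Wishart processes.

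**Distances between transition laws.** Bogachev et al. (2016) and Ren and Wang (2023) bound the relative entropy between uniformly elliptic diffusions with different diffusion matrices. Their bounds involve the divergence of the difference of the matrices. Konakov et al. (2017) bound differences of densities by Hölder norms. Proposition 3.3 uses only local suprema of the difference, and its constant depends only on the dimension.

**Sources of the tools.** Perturbing the heat operator in $L^p$ is the method of Stroock and Varadhan (1979). Identity (2.3) is in the spirit of the classical proof that maximal regularity implies analyticity of a semigroup. The pointwise inequality in Lemma 2.2 is due to Glaeser (1963). Lemma 3.1 follows the covering argument for slowly varying metrics in Hörmander (1983, Section 1.4). Inequalities like Lemma 3.2 appear in Jayram (2009). The passage from (4.7) to (1.6) is Le Cam's quadratic-mean argument, in the conditional form of Jeganathan (1982) and Swensen (1985). The lattice and correction steps of Appendix A.3 follow Le Cam and Yang (2000).

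**Scope.** The theorems require an inaccessible boundary at $\theta_0$ and a nondegenerate diffusion matrix inside $D$. Theorem 1.3 shows that the exponent in (1.5) is optimal over this class. It does not assert that (1.5) is necessary in each individual model.

## References

Alfonsi, A., Kebaier, A., Rey, C. (2016). Maximum likelihood estimation for Wishart processes. *Stochastic Process. Appl.* 126.

Ben Alaya, M., Kebaier, A., Tran, N. K. (2020). Local asymptotic properties for Cox–Ingersoll–Ross process with discrete observations. *Scand. J. Stat.* 47.

Bogachev, V. I., Röckner, M., Shaposhnikov, S. V. (2016). Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.* 271.

Da Prato, G., Zabczyk, J. (1996). *Ergodicity for Infinite Dimensional Systems.* Cambridge University Press.

Fukasawa, M., Ogihara, T. (2022). Malliavin calculus techniques for local asymptotic mixed normality and their application to hypoelliptic diffusions. *Bernoulli* 28; arXiv:2005.14599.

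Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* 7.

Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. *Ann. Inst. H. Poincaré Probab. Statist.* 38.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer.

Jacod, J., Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX–RANDOM 2009.*

Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā A* 44.

Konakov, V., Kozhina, A., Menozzi, S. (2017). Stability of densities for perturbed diffusions and Markov chains. *ESAIM Probab. Stat.* 21.

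Krylov, N. V. (1980). *Controlled Diffusion Processes.* Springer.

Ladyzhenskaya, O. A., Solonnikov, V. A., Ural'tseva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type.* American Mathematical Society.

Le Cam, L., Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16.

Le Cam, L., Yang, G. L. (2000). *Asymptotics in Statistics*, 2nd ed. Springer.

Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

Ning, B. (2026). Local asymptotic normality for Cox–Ingersoll–Ross drift parameters under high-frequency sampling and the strict Feller condition. arXiv:2611.19479.

Ning, B., Shimizu, Y. (2026). Local asymptotic normality for CKLS drift parameters under high-frequency sampling. arXiv:2612.12611.

Pinsky, R. G. (1995). *Positive Harmonic Functions and Diffusion.* Cambridge University Press.

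Ren, P., Wang, F.-Y. (2023). Bi-coupling method and applications. arXiv:2302.13500.

Stroock, D. W., Varadhan, S. R. S. (1979). *Multidimensional Diffusion Processes.* Springer.

Swensen, A. R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. *J. Multivariate Anal.* 16.
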